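# SHAPE-PRESERVING CAUSAL INFERENCE ON DISTRIBUTIONAL OUTCOMES: MINIMAX RATES AND A CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein averaging is used for distributional outcomes because it retains the shape of the distributions being averaged. Standard doubly robust and higher-order estimators give up this guarantee, since they use negative weights. We determine what it costs to keep the guarantee under a continuous treatment. Let the outcomes be distributions on $[0,1]^d$, averaged through their (vector) quantile functions. Assume ignorability, overlap, a known propensity and a $\beta$-Hölder causal map. Among estimators that are convex combinations of the $N$ observed outcomes, the minimax 2-Wasserstein error at an interior dose has exact order
$$N^{-\beta/(2\beta+1)}+N^{-2(d+1)/(5d+1)}.$$
Such estimators therefore attain the unrestricted rate for every $\beta$ if and only if $d\le3$. In $L^2$ loss, we also find the exact order at endpoint doses and for every allowance of negative weight between zero and one. For any closed bounded convex outcome set in a Hilbert space, we give a necessary and sufficient condition for nonnegative weights to be rate optimal. A projection estimator attains these rates and is doubly robust when the propensity is estimated. For $d\ge2$, under density and strong convexity conditions, the same approximation barrier holds for Fréchet barycenters.

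## 1 INTRODUCTION

In many studies each unit produces a whole distribution, such as the distribution of activity intensities recorded by a wearable device. Anonymous (n.d.) studies how such outcomes respond to a continuous treatment. That paper's argument for Wasserstein geometry concerns shape. The Wasserstein average of normal laws is normal, whereas their pointwise average can have several modes.

This argument applies to the estimand, and it does not carry over to the recommended estimator. In the Dist-DML estimator of that paper, fitted quantile functions enter with negative coefficients. The result need not resemble any observed outcome, and it need not be a quantile function. Sorting repairs monotonicity, but it cannot restore a shape that the analyst did not know about.

An estimator retains every convex shape restriction, known or unknown, exactly when it is a convex combination of the observed outcomes. Continuous treatments make this demanding. Nobody receives the target dose, so neighboring doses must be used, and the usual way to cancel the resulting curvature bias is to use negative weights. Nonnegative weights computed from treatments and covariates alone cannot improve on $N^{-2/5}$, however smooth the causal map is.

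We show that weights which also use the outcomes can pass this barrier, by an amount that depends on the dimension $d$ of the measurements. A dose window of width $h$ has curvature bias $h^2$. For $d\ge2$, the convex hull of the outcomes in the window approaches their confounding-adjusted mean at rate $(Nh)^{-1/2-1/(2d)}$. Balancing the two errors gives the exponent $2(d+1)/(5d+1)$, which crosses $1/2$ at $d=3$. We prove that no choice of nonnegative weights does better.

The paper makes three contributions.

- We find the minimax rate as a function of smoothness, dimension and permitted negative weight, for a known propensity and without logarithmic gaps (Theorem 1).
- We characterize the closed bounded convex outcome sets for which nonnegative weights are rate optimal (Theorem 2). We also show that the critical dimension persists for regular Fréchet barycenters (Theorem 4).
- We give a doubly robust estimator that attains the rates, and conditions under which it has the same limit law as the unconstrained estimator (Theorem 3).

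## 2 RELATED WORK

Lin et al. (2023) introduced causal maps for univariate distributional outcomes under binary treatment. Anonymous (n.d.) treats continuous treatments, and Bhattacharjee et al. (2025) treat outcomes that embed as a convex subset of a Hilbert space. Both use second-order kernels and extend scalar doubly robust methods (Kennedy et al., 2017; Colangelo & Lee, 2019). Their doubly robust estimators are not confined to the hull of the observed outcomes.

For scalar outcomes, that confinement is the *sample boundedness* of Robins et al. (2007); see also Tan (2010) and Chattopadhyay & Zubizarreta (2023). Arbour et al. (2026) penalize negative weight and derive upper bounds on the resulting error. To our knowledge, matching minimax bounds under a constraint on negative weight have not been obtained for distributional or functional outcomes.

Rearrangement and projection can enforce a *known* constraint (Chernozhukov et al., 2010; Petersen & Müller, 2019). Projection onto barycenters of given measures is used by Bonneel et al. (2016) and Gunsilius (2023). We use that operation. The difficulty here is that the constraint set is random and generally misses the truth.

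Approximating a mean by a random convex hull is a positive quadrature problem. Hayakawa (2026) obtains error $O(k/n)$ from $n$ bounded vectors in dimension $k$, and Neumayer et al. (2026) study optimal positive rules on random nodes. Lemma 1, one of our tools, belongs to this line of work. Its proof combines a leave-one-out argument in the spirit of Vapnik & Chapelle (2000) with a product comparison in the spirit of DeVore et al. (2013). The exponent $1/2+1/(2d)$ is familiar from ridge approximation (Makovoz, 1996; Siegel & Xu, 2024), which motivates our hard instances.

## 3 BACKGROUND

### 3.1 NOTATIONS

We observe $N\ge2$ independent copies of $(\mathbf X,A,Z)$, with covariates $\mathbf X$ and treatment $A\in[0,1]$. The outcome $Z$ and the potential outcomes $Z(t)$ lie in a closed convex subset $\mathcal K$ of a separable Hilbert space $\mathcal H$. Its diameter is $D\in(0,\infty)$, and its Kolmogorov widths are
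$$\delta_n=\delta_n(\mathcal K)=\inf_{V\text{ affine},\ \dim V\le n}\ \sup_{z\in\mathcal K}\operatorname{dist}(z,V).$$

We fix a target dose $a$ and a smoothness $\beta>0$, and put
$$\gamma=\frac{\beta}{2\beta+1},\qquad \ell=\lceil\beta\rceil-1,\qquad q=\begin{cases}2,&0<a<1,\\1,&a\in\{0,1\}.\end{cases}$$
If $q=2$, let $U=[-a_0,a_0]$ with $a_0=\min(a,1-a)$. If $q=1$, let $U=[0,1]-a$. Metric projection onto a closed convex set $C$ is written $\Pi_C$. Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal K$, $a$ and the model parameters, but never on $N$ or on the allowance $\kappa$ defined below.

### 3.2 CAUSAL ASSUMPTIONS

**Assumption 1 (Consistency and ignorability).** We have $Z=Z(A)$. The law of $Z$ given $(A,\mathbf X)=(t,\mathbf x)$ equals that of $Z(t)$ given $\mathbf X=\mathbf x$, for jointly measurable versions.

**Assumption 2 (Overlap).** The propensity density satisfies $c_0\le p(t|\mathbf x)\le1/c_0$ for a fixed $c_0\in(0,1]$.

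**Assumption 3 (Smoothness).** The *causal map* $\Delta_t=\mathbb E Z(t)$ is $\ell$ times differentiable. Its derivatives of orders $1,\dots,\ell$ have norm at most a fixed $L>0$, and $\|\Delta^{(\ell)}_t-\Delta^{(\ell)}_{t'}\|\le L|t-t'|^{\beta-\ell}$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. With $m_t(\mathbf x)=\mathbb E[Z\mid A=t,\mathbf X=\mathbf x]$, we have $\Delta_t=\mathbb E\,m_t(\mathbf X)$.

### 3.3 WASSERSTEIN SPACE

Let $\lambda$ be the uniform law on $\Omega=[0,1]^d$, and let $\mathbb D_2$ be the 2-Wasserstein distance. By Brenier's theorem, each distribution $\mathcal Y$ on $\Omega$ equals $Z_\#\lambda$ for a unique element $Z$ of
$$\mathcal K_d=\{\nabla\phi:\ \phi\text{ convex on }\Omega,\ \nabla\phi\in\Omega\text{ a.e.}\}\subset L^2(\lambda;\mathbb R^d).$$
This $Z$ is the vector quantile function of $\mathcal Y$ (Carlier et al., 2016). The set $\mathcal K_d$ is closed, bounded and convex. Gradients of convex functions are optimal maps (Villani, 2003), so
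$$\mathbb D_2(Z_\#\lambda,Z'_\#\lambda)\le\|Z-Z'\|,\quad\text{with equality if }d=1\text{ or }Z'=\mathrm{id}.\tag{1}$$

For $d=1$, $Z$ is the ordinary quantile function and $\Delta_a$ is the causal map of Anonymous (n.d.). Convex combinations are then exactly Wasserstein barycenters. For $d\ge2$ they are barycenters with base $\lambda$, and Theorem 4 treats Fréchet barycenters separately.

## 4 CAUSAL QUANTITIES

### 4.1 SHAPE-PRESERVING ESTIMATION OF THE CAUSAL MAP

**Definition 1.** For $\kappa\in[0,1]$, let
$$\mathcal C_\kappa=\Big\{\sum_{i=1}^Nw_iZ_i:\ \sum_iw_i=1,\ \sum_i\max(-w_i,0)\le\kappa\Big\}.$$
The *constrained minimax risk* and the *gap* are
$$R_N(\kappa)=\inf_{\hat\Delta\in\mathcal C_\kappa}\sup_{\mathcal P}\big(\mathbb E\|\hat\Delta-\Delta_a\|^2\big)^{1/2},\qquad G_N(\kappa)=\sup_{\mathcal P}\big(\mathbb E\operatorname{dist}(\Delta_a,\mathcal C_\kappa)^2\big)^{1/2}.$$
In the infimum, the weights may depend on all the data and on the true propensity.

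The set $\mathcal C_0$ is the convex hull of the outcomes, and $\mathcal C_\kappa=(1+\kappa)\mathcal C_0-\kappa\mathcal C_0$ is a polytope.

**Definition 2.** An estimator is *shape preserving* if it belongs to every convex set that contains $Z_1,\dots,Z_N$.

This is equivalent to lying in $\mathcal C_0$. For $d=1$, convex sets of quantile functions include every location-scale family, the symmetric laws, and the laws with density below a given constant. A shape-preserving estimator respects whichever of these restrictions the data satisfy, without being told.

### 4.2 PROPERTIES OF OUTCOME-FREE WEIGHTS

Normalized inverse propensity weighting with a nonnegative kernel is shape preserving. It is subject to the classical saturation of positive smoothers, which we record for comparison.

**Proposition 1.** *Suppose nonnegative weights summing to one depend on the data only through $(\mathbf X_i,A_i)_{i\le N}$. For every $\mathcal K$ and $\beta$, the worst-case root mean squared error of $\sum_iw_iZ_i$ is $\gtrsim N^{-q/(2q+1)}$.*

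The proof is in Appendix C.

### 4.3 ESTIMATORS

Take a bounded kernel $K$ supported on $U$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\ell$. Put $K_h=h^{-1}K(\cdot/h)$ with $h=N^{-1/(2\beta+1)}$. Our pilot is a higher-order variant of Dist-DML, based on the score of the smoothed target (see Bhattacharjee et al., 2025):
$$\tilde\Delta=\frac1N\sum_{i=1}^N\left[\frac{K_h(A_i-a)}{\hat p(A_i|\mathbf X_i)}\{Z_i-\hat m_{A_i}(\mathbf X_i)\}+\int K_h(t-a)\hat m_t(\mathbf X_i)\,dt\right].\tag{2}$$
The sample is split into two halves, and each summand uses nuisance estimates fitted on the other half. We require $\hat m_t(\mathbf x)\in\mathcal K$ and $\hat p\ge c_0$. Let $\rho_m$ and $\rho_p$ be their $L^2(P_{\mathbf X})$ errors, maximized over $t$ and over the halves.

The **Dist-Bar estimator** is $\hat\Delta^\kappa=\Pi_{\mathcal C_\kappa}\tilde\Delta$. Since projections are 1-Lipschitz,
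$$\|\hat\Delta^\kappa-\Delta_a\|\le\|\tilde\Delta-\Delta_a\|+\operatorname{dist}(\Delta_a,\mathcal C_\kappa).\tag{3}$$
This inequality holds for any pilot, including the original Dist-DML estimator.

### 4.4 ALGORITHM

1. Compute the (vector) quantile functions $Z_i$ and the pilot (2).
2. Minimize $\|\sum_iw_iZ_i-\tilde\Delta\|^2$ over the weights allowed by Definition 1. This is a convex quadratic program.
3. Return $\sum_iw_iZ_i$.

## 5 THEORY

Without constraints, the minimax rate is $N^{-\gamma}$. For $s\in[1/2,1]$ and $\beta>q$, define
$$\psi_N(\kappa;s)=\min\Big\{N^{-\frac{qs}{q+s}},\ \big(N\kappa^{\frac1q-\frac1\beta}\big)^{-\frac{\beta s}{\beta+s}}\Big\},$$
where the second entry is infinite at $\kappa=0$. For $\beta\le q$, put $\psi_N=0$.

**Theorem 1 (Distributional outcomes).** *Let $\mathcal K=\mathcal K_d$. Uniformly in $\kappa\in[0,1]$,*
$$R_N(\kappa)\asymp N^{-\gamma}+\psi_N\Big(\kappa;\frac{d+1}{2d}\Big).$$
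*For $\kappa=0$, the same rate holds for the loss $\mathbb D_2(\hat\Delta_\#\lambda,(\Delta_a)_\#\lambda)$.*

For shape-preserving estimators, the theorem reads as follows.

| | Interior dose | Endpoint dose |
|---|---|---|
| Minimax rate | $N^{-\gamma}+N^{-\frac{2(d+1)}{5d+1}}$ | $N^{-\gamma}+N^{-\frac{d+1}{3d+1}}$ |
| No loss in rate exactly when | $d(\beta-2)\le3\beta+2$ | $d(\beta-1)\le\beta+1$ |
| No loss for every $\beta$ exactly when | $d\le3$ | $d=1$ |

When there is a loss, the rate $N^{-\gamma}$ is recovered if and only if
$$\kappa\gtrsim N^{-\frac{2q\beta^2}{(d+1)(\beta-q)(2\beta+1)}}.$$

As an example, take univariate outcomes, an interior dose and $\beta=3$. A Wasserstein barycenter of the observed distributions then attains $N^{-3/7}$, while outcome-free nonnegative weights are limited to $N^{-2/5}$.

The dimension enters only through the widths, which satisfy $\delta_n(\mathcal K_d)\asymp n^{-1/(2d)}$.

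**Theorem 2 (General outcomes).** *Let $\mathcal K$ be as in Section 3.1.*

*(a) If $\beta\le q$, then $R_N(0)\asymp N^{-\gamma}$. If $\beta>q$, then*
$$R_N(0)\asymp N^{-\gamma}\quad\Longleftrightarrow\quad\delta_n=O(n^{-r_*}),\qquad r_*=\frac{\beta-q}{2\{(2q-1)\beta+q\}}.$$

*(b) If $\delta_n\asymp n^{-r}$ for some $r\ge0$, then uniformly in $\kappa\in[0,1]$,*
$$R_N(\kappa)\asymp N^{-\gamma}+\psi_N\big(\kappa;\min(r+\tfrac12,1)\big).$$

At an interior dose, $r_*$ increases to $1/6$ as $\beta\to\infty$. This also covers univariate distributions on $\mathbb R$ with uniformly bounded third absolute moments, such as normal laws with bounded parameters. Indeed, truncating their quantile functions at $\pm n^{1/3}$ and averaging over $n$ equal cells each costs $O(n^{-1/3})$ in squared norm. Hence $\delta_n\lesssim n^{-1/6}$, and there is no loss for any $\beta$. For an infinite-dimensional ball, by contrast, $r=0$ and the barrier $N^{-2/5}$ applies to all nonnegative weights.

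**Theorem 3 (Double robustness and limit law).**

*(a) For every $\mathcal K$, every $\kappa\in[0,1]$ and every law in $\mathcal P$,*
$$\big(\mathbb E\|\hat\Delta^\kappa-\Delta_a\|^2\big)^{1/2}\lesssim R_N(\kappa)+\big(\mathbb E[\rho_m^2\rho_p^2]\big)^{1/2}.$$

*(b) Fix a law in $\mathcal P$. Suppose that $b_N\to\infty$, that $b_NG_N(0)\to0$, and that an arbitrary pilot satisfies $b_N(\tilde\Delta-\Delta_a)\Rightarrow\mathbb G$ in $\mathcal H$. Let $T$ be the closed convex cone generated by $\operatorname{supp}(Z)-\Delta_a$. Then*
$$b_N(\Pi_{\mathcal C_0}\tilde\Delta-\Delta_a)\Rightarrow\Pi_T\mathbb G.$$
*Suppose also that the law of $Z(t)$ is weakly continuous at $a$, and that $\mathbb G$ lies a.s. in the closed linear span $\mathcal H_0$ of $\operatorname{supp}(Z(a))-\Delta_a$. Then $b_N\|\Pi_{\mathcal C_0}\tilde\Delta-\tilde\Delta\|\to0$ in probability.*

For $\mathcal K_d$ with $d\le3$, an interior dose and $\beta\ge2$, Lemma 2 gives $G_N(0)\lesssim N^{-1/2}$. The gap condition in (b) then holds for every $b_N=\sqrt{Nh}$ with $h\to0$.

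The usual undersmoothed limit is a centered Gaussian element with covariance proportional to $\mathbb E[\operatorname{Cov}(Z(a)\mid\mathbf X)/p(a|\mathbf X)]$. It lies in $\mathcal H_0$, because its variance vanishes on $\mathcal H_0^\perp$. Under the conditions of (b), Dist-Bar therefore has the same Gaussian limit as its pilot.

We finally consider Fréchet barycenters. For probability weights $w$, let $\mathrm{Bar}(w)$ minimize $\nu\mapsto\sum_iw_i\mathbb D_2^2(\nu,\mathcal Y_i)$. Fix $\Lambda\ge1$ and $\alpha\in(0,1/2]$. Call a law of outcomes $\mathcal Y(t)$ on $\Omega$ *regular* if there is a distribution $\mu$ on $\Omega$ such that:

- the density of $\mu$ lies in $[1/\Lambda,\Lambda]$;
- the optimal maps $Z(t)$ from $\mu$ to $\mathcal Y(t)$ are gradients of $\alpha$-strongly convex functions;
- these maps satisfy Assumptions 1–3 in $L^2(\lambda)$, and $\mathbb EZ(a)=\mathrm{id}$.

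**Theorem 4 (Fréchet barycenters).** *Let $d\ge2$, $\beta\ge q$ and $s=(d+1)/(2d)$. Under a regular law, $\mu$ is the Fréchet barycenter of $\mathcal Y(a)$. Moreover,*
$$\sup_{\text{regular laws}}\Big(\mathbb E\inf_w\mathbb D_2^2(\mathrm{Bar}(w),\mu)\Big)^{1/2}\asymp N^{-qs/(q+s)}.$$

Replacing any estimate $\tilde\mu$ by its nearest $\mathrm{Bar}(w)$ gives error at most $2\mathbb D_2(\tilde\mu,\mu)+\inf_w\mathbb D_2(\mathrm{Bar}(w),\mu)$. At an interior dose, the added error is $O(N^{-1/2})$ when $d\le3$. When $d\ge4$, every estimator of the form $\mathrm{Bar}(w)$ is polynomially slower than $N^{-1/2}$ in the worst case.

## 6 CONCLUSION

In our model, the shape preservation that motivates Wasserstein causal inference can be required of the estimator itself. For distributions of up to three variables, this costs nothing in rate at interior doses. In higher dimensions, sufficiently smooth causal maps require negative weights, and Theorem 1 determines how much.

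The results concern a fixed dose, and we report no experiments. We do not claim that the nuisance term in Theorem 3 is optimal. Theorem 4 determines the approximation error of Fréchet barycenters, but not the unrestricted minimax rate for that target.

## A RANDOM CONVEX HULLS

**Lemma 1.** *If $Z_1,\dots,Z_n$ are i.i.d. in $\mathcal K$, then for a universal constant $C$,*
$$\mathbb E\operatorname{dist}\big(\mathbb EZ_1,\operatorname{conv}\{Z_1,\dots,Z_n\}\big)^2\le\frac{CS_n}{n^2},\qquad S_n=\sum_{j=0}^{n-1}\delta_j^2.$$

**Proof.** Translate so that $\mathbb EZ_1=0\in\mathcal K$. Fix $z_1,\dots,z_m\in\mathcal K$ with $m\ge2$. Let $v=\sum_jw_jz_j$ be the point of least norm in their hull, and let $v_i$ be the corresponding point when $z_i$ is removed. Put
$$t_i=\langle v_i,v_i-z_i\rangle,\qquad\epsilon_i=(\|v_i\|^2-\|v\|^2)^{1/2}.$$
We first prove
$$\sum_it_i\le(CS_m)^{1/2}\Big(\sum_i\epsilon_i^2\Big)^{1/2}.\tag{4}$$

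*Step 1: affine functions from the optimality conditions.* Let $J=\{j:w_j>0\}$. We have $\langle v,z-v\rangle\ge0$ on the hull, with equality at $z_j$ for $j\in J$. In particular, $\|v_i-v\|\le\epsilon_i$. Similarly, $\langle v_i,z_j-v_i\rangle\ge0$ for $j\ne i$.

If $i\notin J$ or $\epsilon_i=0$, then $v_i=v$ and $t_i\le0$. For $i\in I=\{i:t_i>0\}\subset J$, we may therefore define
$$\sigma_i=\frac{t_i}{\epsilon_i},\qquad g_i(z)=\frac{\langle v,z-v\rangle-\langle v_i,z-v_i\rangle}{t_i}.$$
The function $g_i$ is affine, with gradient of norm at most $1/\sigma_i$. It satisfies $g_i(z_i)=1$ and $g_i(z_j)\le0$ for $j\in J\setminus\{i\}$. Also $g_i(v)\ge0$, because $\|v\|\le\|v_i\|$. Hence
$$\sum_{j\in J}w_j|g_i(z_j)|\le2w_i.\tag{5}$$

Next, $\sigma_i\le D$. If $J$ contains some $j\ne i$, this follows from $1\le g_i(z_i)-g_i(z_j)\le D/\sigma_i$. Otherwise $v=z_i$ and $t_i\le\|v_i\|\epsilon_i\le D\epsilon_i$. It follows that $|g_i(0)|\le1+D/\sigma_i\le2D/\sigma_i$. In $\mathcal H\oplus\mathbb R$ we can thus write
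$$g_i(z)=\langle y_i,(z,D)\rangle,\qquad\|y_i\|\le3/\sigma_i.$$

*Step 2: comparison with widths.* Take the $k$ indices of $I$ with the largest $\sigma_i$, and let $\sigma_{(k)}$ be the smallest of these values. On these indices form the matrix $B=(g_i(z_j))=Y^*W$, where $Y$ has columns $y_i$ and $W$ has columns $(z_j,D)$.

The trace of $B$ is $k$. By (5), $B$ is similar to a matrix with absolute row sums at most 2, so its eigenvalues have modulus at most 2. At least $k'=\lceil k/3\rceil$ of them must then have modulus at least $1/2$. Write $s_l$ for singular values. The product inequalities of Weyl and Horn (Horn & Johnson, 1991, Theorems 3.3.2 and 3.3.4) give
$$2^{-k'}\le\prod_{l\le k'}s_l(B)\le\prod_{l\le k'}s_l(Y)\,s_l(W).\tag{6}$$
By the arithmetic-geometric mean inequality, $\prod_{l\le k'}s_l(Y)^{2/k'}\le27/\sigma_{(k)}^2$.

An affine space of dimension $j$ lifts into a linear space of dimension $j+1$. Thus $\sum_{l>j+1}s_l(W)^2\le k\delta_j^2$. It follows that
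$$s_l(W)^2\le\frac{2k}{l}\,b_l^2,\qquad\text{where }b_1=D\le2\delta_0\text{ and }b_l=\delta_{\lfloor l/2\rfloor-1}\text{ for }l\ge2.$$
Since $k'!\ge(k'/e)^{k'}$, inequality (6) yields $\sigma_{(k)}^2\le C(b_1^2\cdots b_{k'}^2)^{1/k'}$.

Carleman's inequality states that $\sum_{j\le m}(x_1\cdots x_j)^{1/j}\le e\sum_{j\le m}x_j$ for nonnegative $x_j$. Summing over $k$ therefore gives $\sum_{i\in I}\sigma_i^2\le CS_m$. Since $\sum_it_i\le\sum_{i\in I}\sigma_i\epsilon_i$, Cauchy–Schwarz proves (4).

*Step 3: a recursion.* Let $e_m$ be the expected squared distance for $m$ random points. As $v_i$ is independent of the centered vector $Z_i$, we have $\mathbb Et_i=e_{m-1}$ and $\mathbb E\epsilon_i^2=e_{m-1}-e_m$. Taking expectations in (4) and using Jensen's inequality,
$$e_{m-1}-e_m\ge\frac{m\,e_{m-1}^2}{CS_m}.$$
If $e_n>0$, this implies $1/e_m-1/e_{m-1}\ge m/(CS_n)$ for $2\le m\le n$. Summing, and using $e_1\le D^2\le4S_n$, completes the proof. ∎

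## B UPPER BOUNDS ON THE GAP

For $\beta>q$, put $\bar\kappa=\max(\kappa,N^{-qs/(q+s)})$ and define $\bar h$ by $\bar h^{\beta+s}=N^{-s}\bar\kappa^{-1-s/q}$. Direct substitution gives $\bar h\le1$ and
$$\psi_N(\kappa;s)=\bar\kappa\bar h^\beta=(N\bar\kappa^{1/q}\bar h)^{-s}=\big(N\bar\kappa^{\frac1q-\frac1\beta}\big)^{-\frac{\beta s}{\beta+s}}.\tag{7}$$

**Lemma 2.** *Suppose $\delta_n\lesssim n^{-r}$ with $0\le r<1/2$. Put $s=r+1/2$ and $\beta'=\min(\beta,q)$. Then $G_N(0)\lesssim N^{-\beta's/(\beta'+s)}$. If $\beta>q$, then $G_N(\kappa)\lesssim\psi_N(\kappa;s)$.*

**Proof.** *Step 1: removing confounding.* Let $\pi\le1/u$ be a probability density on $[0,1]$. Independently retain unit $i$ with probability $c_0u\pi(A_i)/p(A_i|\mathbf X_i)\le1$. The number $n$ of retained units is binomial with parameters $N$ and $c_0u$. Given their indices, the retained units are i.i.d. with $(\mathbf X,A)\sim P_{\mathbf X}\otimes\pi$. Their outcomes have mean $\int\Delta_t\pi(t)\,dt$.

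By Lemma 1, the conditional mean squared distance from this point to $\mathcal C_0$ is $\lesssim(1+n)^{-2s}$. For $n=0$ this follows from the bound $D^2$. Moreover,
$$\mathbb E(1+n)^{-2}\le2\,\mathbb E\frac1{(n+1)(n+2)}\le\frac2{(Nc_0u)^2}.$$
Jensen's inequality now gives
$$\Big(\mathbb E\operatorname{dist}\Big(\int\Delta_t\pi(t)\,dt,\ \mathcal C_0\Big)^2\Big)^{1/2}\lesssim(Nu)^{-s}.\tag{8}$$

*Step 2: one window.* Let $V$ be uniform on $U$, and put $M_h=\mathbb E\Delta_{a+hV}$ for $h\le1$. Since $\mathbb EV=0$ when $q=2$, Taylor's formula gives $\|M_h-\Delta_a\|\lesssim h^{\beta'}$. Thus $G_N(0)\lesssim h^{\beta'}+(Nh)^{-s}$. Choosing $h=N^{-s/(\beta'+s)}$ proves the first claim.

*Step 3: two windows.* Let $\beta>q$. Since $G_N(\kappa)\le G_N(0)$, we may assume $\kappa=\bar\kappa$. For $\theta\in(0,1]$, let $g$ be the polynomial of degree at most $\ell$ with
$$\mathbb Eg(V)=0,\qquad\mathbb E[g(V)V^j]=\theta^j\,\mathbb EV^j\quad(1\le j\le\ell).$$
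The moment matrix is fixed and invertible, and every right side is $O(\theta^q)$. Hence $\sup_U|g|\le C_1\theta^q$ for some $C_1\ge1$. Choose $\theta$ so that $C_1\theta^q=\kappa$.

Then $1+g/\kappa$ is a probability density with respect to the law of $V$, and it is at most 2. Put $M'=\mathbb E[(1+g(V)/\kappa)\Delta_{a+\bar hV}]$. The Taylor terms of orders $1,\dots,\ell$ cancel in $M_{\theta\bar h}+\kappa M_{\bar h}-\kappa M'$, so
$$\|M_{\theta\bar h}+\kappa M_{\bar h}-\kappa M'-\Delta_a\|\lesssim(\theta\bar h)^\beta+\kappa\bar h^\beta\lesssim\kappa\bar h^\beta.$$
Replacing each of the three means by its nearest point in $\mathcal C_0$ produces an element of $\mathcal C_\kappa$. By (8), $G_N(\kappa)\lesssim\kappa\bar h^\beta+(N\theta\bar h)^{-s}$. Now apply (7). ∎

## C LOWER BOUNDS

In this appendix there are no covariates, and $A$ is uniform and independent of the potential outcomes. Since $\mathcal K$ is convex, it contains a segment $\{z_0+te:|t|\le\eta\}$ with $\|e\|=1$ and $\eta>0$.

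**Lemma 3.** *Every estimator has worst-case root mean squared error $\gtrsim N^{-\gamma}$.*

**Proof.** Let $Z(t)\in\{z_0\pm\eta e\}$ have mean $z_0+f(t)e$. Compare $f=0$ with $f(t)=ch^\beta\zeta((t-a)/h)$, where $\zeta$ is a smooth compactly supported function with $\zeta(0)=1$, and $h=N^{-1/(2\beta+1)}$. For small $c$, both laws lie in $\mathcal P$. Their $N$-sample Kullback–Leibler divergence is $\lesssim Nh^{2\beta+1}=1$, while their targets differ by $cN^{-\gamma}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) applies. ∎

An *$(M,\tau)$-family* consists of $z_*$, a unit vector $e$ and vectors $\xi_1,\dots,\xi_M\perp e$ summing to zero, such that:

- $z_*+\xi_j+te\in\mathcal K$ for all $j$ and $|t|\le\eta$;
- $\|\sum_jc_j\xi_j\|\ge\tau\max_j|c_j|$ whenever $\sum_jc_j=0$.

Here $\tau>0$, and $\eta>0$ is a constant independent of $M$.

**Lemma 4.** *Let $\theta,h\in(0,1]$ and $\kappa\le\theta^q/16$. Suppose an $(M,\tau)$-family exists with $M\ge16N\theta h$. Then some law in $\mathcal P$ has $\Delta_a=z_*$ and, with probability at least $1/2$,*
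$$\operatorname{dist}(\Delta_a,\mathcal C_\kappa)\gtrsim\min\{\theta^qh^\beta,\ \tau/\sqrt M\}.$$

**Proof.** Let $J$ be uniform on $\{1,\dots,M\}$ and set
$$Z(t)=z_*+\xi_J+f(t)e,\qquad f(t)=ch^\beta\frac{|t-a|^q}{h^q+|t-a|^q}.\tag{9}$$
When $q=1$, the sign of $t-a$ is constant, so $f$ is smooth in both cases. Its $j$th derivative is $O(ch^{\beta-j})$. For a small fixed $c$, we have $0\le f\le\eta/2$ and Assumption 3 holds. For weights summing to one,
$$\Big\|\sum_iw_iZ_i-\Delta_a\Big\|^2=\Big(\sum_iw_if(A_i)\Big)^2+\Big\|\sum_iw_i\xi_{J_i}\Big\|^2.$$

Call unit $i$ *near* if $|A_i-a|\le\theta h$, and let $S$ be the set of labels $J_i$ of near units. Markov's inequality gives $|S|\le M/2$ with probability at least $3/4$.

For zero-sum coefficients, the map $\sum_lc_l\xi_l\mapsto c_j$ is a well-defined functional on the span of the $\xi_l$. Let $y_j$ represent it in that span. Then
$$\|y_j\|\le1/\tau,\qquad\langle y_j,\xi_l\rangle=\mathbf 1\{j=l\}-1/M,\qquad\sum_jy_j=0.$$
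Put $u=\sum_{j\notin S}y_j$. The indicators of $j\notin S$ are exchangeable, so
$$\mathbb E\|u\|^2=\{\mathbb P(1\notin S)-\mathbb P(1\notin S,\,2\notin S)\}\sum_j\|y_j\|^2\le M/\tau^2.$$
With probability at least $1/2$, we therefore have both $|S|\le M/2$ and $\|u\|\le2\sqrt M/\tau$.

On this event, take any admissible weights. Let $\omega$ be their total positive weight on units that are not near. If $\omega\ge1/4$, then
$$\sum_iw_if(A_i)\ge ch^\beta(\theta^q/8-\kappa)\ge c\,\theta^qh^\beta/16.$$
If $\omega<1/4$, then
$$\Big\langle u,\sum_iw_i\xi_{J_i}\Big\rangle=\sum_{i:J_i\notin S}w_i-\frac{M-|S|}M\le-\frac14.$$
In that case $\|\sum_iw_i\xi_{J_i}\|\ge\tau/(8\sqrt M)$. ∎

**Lemma 5.** *If $M\ge2$ and $\delta_{M-1}>0$, there is an $(M,\delta_{M-1}/32)$-family with $\eta=D/16$.*

**Proof.** Take a segment in $\mathcal K$ of length at least $D/2$, with midpoint $z_0$ and unit direction $e$. Put $\mathcal K'=\Pi_{e^\perp}(\mathcal K-z_0)/16$. For $z\in\mathcal K$ and $|t|\le D/16$,
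$$z_0+\tfrac1{16}\Pi_{e^\perp}(z-z_0)+te=\tfrac1{16}z+\tfrac{15}{16}(z_0+t'e)$$
for some $|t'|\le D/4$. This point lies in $\mathcal K$.

We also have $\delta_{M-2}(\mathcal K')\ge\delta_{M-1}/16>0$. Choose $v_1,\dots,v_M\in\mathcal K'$ whose simplex has at least half the supremal $(M-1)$-dimensional volume. Each vertex is at distance at least $\delta_{M-2}(\mathcal K')/2$ from the affine hull of the others, since otherwise replacing it would more than double the volume. With $\bar v$ the average of the vertices, take $\xi_j=v_j-\bar v$ and $z_*=z_0+\bar v$. ∎

**Proof of Proposition 1.** Let $Z(t)=z_0+\{f(t)\pm\eta/2\}e$ with an independent fair sign, where $f$ is as in (9) with $h=1$. Given the treatments, the mean squared error is
$$\Big(\sum_iw_if(A_i)\Big)^2+\frac{\eta^2}4\sum_iw_i^2.$$
Put $\theta=N^{-1/(2q+1)}$. With probability at least $1/2$, at most $4N\theta$ units are near. If $\omega\ge1/4$, the first term is $\gtrsim\theta^{2q}$. Otherwise the near units carry weight at least $3/4$, and Cauchy–Schwarz makes the second term $\gtrsim(N\theta)^{-1}=\theta^{2q}$. ∎

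## D THE GEOMETRY OF VECTOR QUANTILE FUNCTIONS

**Lemma 6.** *For each integer $k\ge2$, the set $\mathcal K_d$ has a $(k^d,ck^{-1/2})$-family with $z_*=\mathrm{id}$. All its members $\mathrm{id}+\xi_j+te$ are gradients of $\frac12$-strongly convex functions. Moreover, $\delta_n(\mathcal K_d)\asymp n^{-1/(2d)}$.*

**Proof.** *Step 1: ridge functions.* Put $m=dk$ and write $y=(y',y_d)\in\mathbb R^d$. Let $\Gamma$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $\Gamma''=4\cdot\mathbf 1_{[0,1/4]}$. For $j=(b,v)\in\{0,\dots,k-1\}\times\{0,\dots,k-1\}^{d-1}$, define
$$g_j(y)=m^{-1}\Gamma(my_d-b-\langle v,y'\rangle).$$
These functions are convex. On bounded sets, they and their gradients are bounded uniformly in $j$ and $k$. The Hessian of $g_j$ has norm at most $8m$ and is supported on a slab. For fixed $v$, these slabs are disjoint. The average $\bar g$ of all the $g_j$ therefore has Hessian of norm at most $8d$.

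*Step 2: separation.* Let $\sum_jc_j=0$ and $F=\sum_jc_j\partial_dg_j$ on $[0,1]^d$. Each $\partial_dg_j$ rises from 0 at $y_d=0$ to 1 at $y_d=1$, so $F$ vanishes on both faces. Integrating by parts, the Fourier coefficient of $F$ in $y_d$ at an integer $l\ne0$ is
$$\frac4{2\pi il}\int_0^{1/4}e^{-2\pi ilu/m}\,du\ \sum_vC_v(l)\,e^{-2\pi il\langle v,y'\rangle/m},\qquad C_v(l)=\sum_bc_{b,v}e^{-2\pi ilb/m}.$$
For $m\le l<2m$, the factor before the sum has modulus $\gtrsim1/m$. The exponentials indexed by $v$ are orthogonal on $[0,m/l]^{d-1}$, which has volume at least $2^{1-d}$. Also $\sum_{l=m}^{2m-1}|C_v(l)|^2=m\sum_bc_{b,v}^2$. Parseval's identity gives
$$\int_{[0,1]^d}F^2\gtrsim k^{-1}\sum_jc_j^2.\tag{10}$$

*Step 3: localization.* Regard $g_j$ and $\bar g$ as functions of $x$ through $y=4x-(1,\dots,1)$. Fix a smooth $\chi\ge0$ that is supported in $(0,3/4)^d$ and equals one on $[1/4,1/2]^d$. Fix a smooth $\zeta$ supported in $(3/4,1)^d$ with $\|\nabla\zeta\|=1$. Set
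$$e=\nabla\zeta,\qquad\xi_j=\varepsilon\nabla\{\chi(g_j-\bar g)\}.$$
The $\xi_j$ sum to zero and are orthogonal to $e$.

Since $\chi\nabla^2g_j\succeq0$, Step 1 shows that the Hessian of $|x|^2/2+\varepsilon\chi(g_j-\bar g)+t\zeta$ is at least $(1-C\varepsilon-C|t|)I$. Choose $\varepsilon$ and $\eta$, depending only on $d$, so that this is at least $I/2$ for $|t|\le\eta$. The gradient is then injective on $\mathbb R^d$ and equals the identity outside $\Omega$. It therefore maps $\Omega$ into $\Omega$ and belongs to $\mathcal K_d$. By (10),
$$\Big\|\sum_jc_j\xi_j\Big\|^2\gtrsim k^{-1}\sum_jc_j^2\qquad\text{whenever }\sum_jc_j=0.\tag{11}$$
This proves the claims about the family.

*Step 4: widths.* Let $M=k^d$. By (11), the map $c\mapsto\sum_jc_j\xi_j$ on zero-sum vectors has $M-1$ singular values that are $\gtrsim k^{-1/2}$. Its squared Hilbert–Schmidt distance from the maps of rank at most $n$ is at most $M\delta_n^2$. Hence $M\delta_n^2\gtrsim(M-1-n)/k$. Taking $2n+2\le M\lesssim n$ gives the lower bound.

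For the upper bound, let $\nabla\phi\in\mathcal K_d$. Its distributional derivative is a positive semidefinite matrix measure. Each diagonal entry has mass at most one, since $\partial_i\phi$ is nondecreasing in $x_i$ and lies in $[0,1]$. Thus $\nabla\phi$ has total variation bounded by a constant depending only on $d$.

By the $L^1$ Poincaré inequality, averaging over $k^d$ equal cubes has $L^1$ error $O(1/k)$. Boundedness then gives squared $L^2$ error $O(1/k)$. The approximating space has dimension $dk^d$, which proves the upper bound. ∎

## E PROOFS OF THEOREMS 1–3

**Proof of Theorem 3(a).** Given its training half, a summand of (2) has mean
$$\int K_h(t-a)\Delta_t\,dt+\int K_h(t-a)\,\mathbb E_{\mathbf X}\Big[\Big(\frac{p(t|\mathbf X)}{\hat p(t|\mathbf X)}-1\Big)\{m_t(\mathbf X)-\hat m_t(\mathbf X)\}\Big]dt.$$
The first term is $\Delta_a+O(h^\beta)$. The second is $O(\rho_m\rho_p)$ by Cauchy–Schwarz. The conditional second moment of the summand is $O(1/h)$. Treating the halves separately and applying (3), we obtain
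$$\big(\mathbb E\|\hat\Delta^\kappa-\Delta_a\|^2\big)^{1/2}\lesssim N^{-\gamma}+G_N(\kappa)+\big(\mathbb E[\rho_m^2\rho_p^2]\big)^{1/2}.$$
By definition $G_N(\kappa)\le R_N(\kappa)$, and Lemma 3 gives $N^{-\gamma}\lesssim R_N(\kappa)$. This proves (a). Taking $\hat p=p$ also shows that
$$R_N(\kappa)\asymp N^{-\gamma}+G_N(\kappa).\tag{12}$$
∎

**Proof of Theorem 2.** If $\beta\le q$, Lemma 2 with $r=0$ gives $G_N(0)\lesssim N^{-\gamma}$. Both parts then follow from (12). Assume from now on that $\beta>q$.

(a) We have $0<r_*<1/2$, and $s_*=r_*+1/2=q\gamma/(q-\gamma)$ solves $qs_*/(q+s_*)=\gamma$. Sufficiency follows from Lemma 2 and (12).

Conversely, suppose $G_N(0)\le CN^{-\gamma}$. Let $n$ be large with $\delta_n>0$. Put $M=n+1$, $h=1$ and $\theta=C'N^{-\gamma/q}$, where $N$ is the largest integer with $16C'N^{1-\gamma/q}\le M$. Lemmas 4 and 5 give
$$\min\{(C')^qN^{-\gamma},\ \delta_n/\sqrt{n+1}\}\lesssim N^{-\gamma},$$
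with a constant independent of $C'$. For a sufficiently large fixed $C'$, the second entry must satisfy this bound. Since $n\asymp N^{1-\gamma/q}$, we obtain $\delta_n\lesssim n^{1/2-s_*}=n^{-r_*}$.

(b) If $r\ge1/2$, then $\psi_N(\kappa;1)\le N^{-1/2}$, and the claim follows from (a) and Lemma 3. Let $r<1/2$ and $s=r+1/2$. The upper bound follows from Lemma 2 and (12).

For the lower bound, first suppose $\bar\kappa>1/16$. Then (7) gives $\psi_N\lesssim N^{-\beta s/(\beta+s)}\le N^{-\gamma}$, and Lemma 3 suffices. Otherwise take
$$\theta=(16\bar\kappa)^{1/q},\qquad h=\bar h,\qquad M=\lceil16N\theta h\rceil.$$
Since $\psi_N\le1$, (7) gives $N\theta h\ge1$, and so $M\asymp N\bar\kappa^{1/q}\bar h$. Lemmas 4 and 5 yield
$$G_N(\kappa)\gtrsim\min\{\bar\kappa\bar h^\beta,\ M^{-s}\}\asymp\psi_N(\kappa;s).\qquad∎$$

**Proof of Theorem 1.** The $L^2$ statement follows from Theorem 2(b) and Lemma 6. By (1), the upper bound at $\kappa=0$ also holds in $\mathbb D_2$.

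For the lower bound in $\mathbb D_2$, first run Lemma 3 on the segment $\mathrm{id}+te$ from Lemma 6. One of the two targets is $\mathrm{id}$, so by (1) their distance is unchanged. This gives the term $N^{-\gamma}$.

Next, let $s=(d+1)/(2d)$. Apply Lemma 4 to the family of Lemma 6 with $\kappa=0$, $h=1$, $\theta=N^{-s/(q+s)}$, and $M$ the smallest $d$th power that is at least $16N\theta$. With probability at least $1/2$,
$$\operatorname{dist}(\mathrm{id},\mathcal C_0)\gtrsim N^{-qs/(q+s)}.\tag{13}$$
Here $\Delta_a=\mathrm{id}$ and $\mathcal C_0\subset\mathcal K_d$, so the two losses agree by (1). ∎

**Proof of Theorem 3(b).** Let $\mathcal C_\infty$ be the closed convex hull of $\operatorname{supp}(Z)$. Put $T_N=b_N(\mathcal C_0-\Delta_a)$, so that $T_N\subset T$ a.s.

Fix $z\in\mathcal C_\infty$ and $c\ge0$. The sample is a.s. dense in the support, so $\Pi_{\mathcal C_0}z\to z$ a.s. For $b_N\ge c$, convexity shows that $T_N$ contains
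$$(b_N-c)(\Pi_{\mathcal C_0}\Delta_a-\Delta_a)+c(\Pi_{\mathcal C_0}z-\Delta_a).$$
Since $b_NG_N(0)\to0$, this point converges in probability to $c(z-\Delta_a)$. Such vectors are dense in $T$. For every fixed $x\in\mathcal H$, it follows that
$$\|\Pi_{T_N}x-\Pi_Tx\|^2\le\operatorname{dist}(x,T_N)^2-\operatorname{dist}(x,T)^2\to0$$
in probability. Both projections are 1-Lipschitz, so the convergence is uniform on compact sets. By tightness of $x_N=b_N(\tilde\Delta-\Delta_a)$,
$$b_N(\Pi_{\mathcal C_0}\tilde\Delta-\Delta_a)=\Pi_{T_N}x_N=\Pi_Tx_N+o_P(1).$$
This proves the first assertion.

For the second, overlap gives $Z(t)\in\mathcal C_\infty$ a.s. for almost every $t$. Weak continuity extends this to $t=a$. Let $g$ be bounded with $\mathbb Eg(Z(a))=0$. For small $\varepsilon$,
$$\Delta_a\pm\varepsilon\,\mathbb E[g(Z(a))Z(a)]=\mathbb E[\{1\pm\varepsilon g(Z(a))\}Z(a)]\in\mathcal C_\infty.$$
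Thus $T$ contains the linear space of all vectors $\mathbb E[g(Z(a))Z(a)]$. A vector $u$ is orthogonal to this space exactly when $\langle u,Z(a)\rangle$ is a.s. constant, so the closure of the space is $\mathcal H_0$. Hence $\mathbb G\in T$ a.s., and $\|\Pi_Tx_N-x_N\|\to0$ in probability. ∎

## F PROOF OF THEOREM 4

We show that under every regular law, simultaneously for all probability weights $w$,
$$\mathbb D_2(\mathrm{Bar}(w),\mu)\asymp\|Z_w-\mathrm{id}\|,\qquad Z_w=\sum_iw_iZ_i.\tag{14}$$
The argument combines the variance inequality of Chewi et al. (2020) with an estimate of Loeper (2006). Projection onto $\Omega$ reduces transport costs, so all barycenters are supported in $\Omega$.

Let $\mathcal Y=Z_\#\mu$, where $Z=\nabla\phi$ and $\phi$ is $\alpha$-strongly convex. Put $f=\phi-|\cdot|^2/2$. For a.e. $x$ and all $x'\in\Omega$,
$$\tfrac12|x'-Z(x)|^2-\tfrac12|x-Z(x)|^2\ge f(x)-f(x')+\tfrac\alpha2|x'-x|^2.$$
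Couple $x\sim\mu$ and $x'\sim\nu$ so that $(x',Z(x))$ is an optimal coupling of $\nu$ and $\mathcal Y$. This gives
$$\tfrac12\mathbb D_2^2(\mu,\mathcal Y)-\tfrac12\mathbb D_2^2(\nu,\mathcal Y)+\tfrac\alpha2\mathbb D_2^2(\nu,\mu)\le\int f\,d(\nu-\mu).\tag{15}$$
For $\mathcal Y=\mathcal Y(a)$, the right side has expectation zero, because $\mathbb E\nabla f=0$. So $\mu$ is the unique Fréchet barycenter.

Now let $\nu=\mathrm{Bar}(w)$. Comparing it with $(Z_w)_\#\mu$,
$$\sum_iw_i\mathbb D_2^2(\nu,\mathcal Y_i)\le\sum_iw_i\|Z_i-Z_w\|_{L^2(\mu)}^2=\sum_iw_i\mathbb D_2^2(\mu,\mathcal Y_i)-\|Z_w-\mathrm{id}\|_{L^2(\mu)}^2.$$
Averaging (15) with weights $w$ therefore gives
$$\frac1{2\Lambda}\|Z_w-\mathrm{id}\|^2+\frac\alpha2\mathbb D_2^2(\nu,\mu)\le\int f_w\,d(\nu-\mu),\tag{16}$$
where $f_w$ is Lipschitz and $\nabla f_w=Z_w-\mathrm{id}$.

Since $|Z_i(x)-Z_i(x')|\ge\alpha|x-x'|$, each $\mathcal Y_i$ has density at most $\Lambda'=\Lambda\alpha^{-d}$. For every $k>1$, the integral of the $k$th power of the density is convex along barycenters (Agueh & Carlier, 2011, Section 7). Letting $k\to\infty$ shows that $\nu$ has density at most $\Lambda'$. The same bound then holds along the geodesic from $\mu$ to $\nu$.

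Let $(x_0,x_1)$ be an optimal coupling of $\mu$ and $\nu$, and put $x_t=(1-t)x_0+tx_1$. Then
$$\int f_w\,d(\nu-\mu)=\int_0^1\mathbb E\langle\nabla f_w(x_t),x_1-x_0\rangle\,dt\le\sqrt{\Lambda'}\,\|Z_w-\mathrm{id}\|\,\mathbb D_2(\nu,\mu).$$
Keeping each of the two terms on the left of (16) in turn proves both directions of (14).

The maps $Z_i$ belong to $\mathcal K_d$. The upper bound of the theorem therefore follows from (14) and Lemmas 2 and 6. By Lemma 6, the law used in (13) is regular with $\mu=\lambda$. The lower bound follows from (13) and (14). ∎
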